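# THE ERROR FLOOR OF MULTI-SCALE ZEROTH-ORDER OPTIMIZATION WITH GAUSSIAN PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-scale zeroth-order optimizer MSZO mixes finite differences taken at several scales along one Gaussian direction. Its bound on the squared gradient norm stalls at a floor of at least $L^2d\epsilon^2$, where $\epsilon$ is the smallest scale. We ask how far any algorithm can lower this floor if it evaluates the loss only along fresh Gaussian directions, at scales of at least $\epsilon$. We consider exact loss values, $d\to\infty$, a polynomially bounded initial gap of at least $6Ld\epsilon^2$, and a number $N$ of directions between a large polynomial and $e^{o(d)}$.

For $L$-smooth losses, the floor $L^2d\epsilon^2$ is optimal, including its constant, among methods that stay put when started at the minimizer of a quadratic. Other methods can lower it by a factor $\pi^2/4\approx2.47$, and none can lower it by more than $(e-1)^2\approx2.95$. When $L$ bounds the Schatten $p$-norm of the Hessian, we find a transition at $p=2$. For $2\le p<\infty$, the optimal floor is $(1+o(1))L^2\epsilon^2d^{1-2/p}$, and MSZO misses it by a factor of order at least $d^{1/p}$ under every schedule. For $p<2$, polynomially many directions and unrestricted computation reduce the error to any fixed fraction of $L^2\epsilon^2$ without shrinking $\epsilon$. For $p=1$, the optimal error is $\Theta(L^2\epsilon^2/\log N)$, attained by a simple random search over scales.

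## 1 INTRODUCTION

Zeroth-order (ZO) fine-tuning replaces backpropagation by loss evaluations at randomly perturbed parameters (Malladi et al., 2023). In practice the perturbation scale stays bounded away from zero, and this leaves an error floor in convergence guarantees. MSZO (Anonymous, 2027) combines two scales $\epsilon_s<\epsilon_l$ along a shared direction, with a scheduled weight of at most $\beta_0$ on the larger one. Its Corollary 1 bounds the average squared gradient norm after $T$ steps by
$$L^2d\,[(1-\beta_0)\epsilon_s+\beta_0\epsilon_l]^2+O(T^{-1/2}).$$

This bound is smallest when the second scale is switched off. It leaves open whether a better schedule, more scales, negative weights as in Richardson extrapolation, or a nonlinear use of the same evaluations could do better.

We study all of these possibilities together, keeping only the requirements that directions are fresh Gaussians and that scales are at least $\epsilon=\epsilon_s$. We measure curvature in the Schatten $p$-norm, so that $p=\infty$ is the smoothness assumption of MSZO and smaller $p$ models a low effective rank. We call a method *anchored* if it returns its starting point whenever the loss is an isotropic quadratic minimized there. MSZO is anchored under every choice of scales, weights and step sizes.

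Table 1: Optimal worst-case $\mathbb E\|\nabla f(\hat\theta)\|^2$ in units of $L^2\epsilon^2$, under the conditions of Corollary 1. The floor proved for MSZO is at least $d$ in every row.

| Hessian norm | Anchored methods | All methods |
|---|---|---|
| $p=\infty$ | $(1+o(1))\,d$ | between $\frac{1-o(1)}{(e-1)^2}\,d$ and $\frac{4+o(1)}{\pi^2}\,d$ |
| $2\le p<\infty$ | $\Theta(d^{1-1/p})$ | $(1+o(1))\,d^{1-2/p}$ |
| $1<p<2$ | $\Theta(d^{1-1/p})$ | $\Omega((\log N)^{1-2/p})$; below any fixed $\delta>0$ for a large enough polynomial $N$ |
| $p=1$ | $\Theta(1)$ | $\Theta(1/\log N)$ |

We make three contributions.

- We prove lower bounds for every adaptive algorithm in this model. Under $L$-smoothness alone, $e^{o(d)}$ directions cannot improve the floor $L^2d\epsilon^2$ by a factor of three.
- We show that perturbing the *returned point* beats every schedule of scales. It attains the exact asymptotic constant for $2\le p<\infty$, with a gain of order $\sqrt d$ at $p=2$.
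- We show that, with exact loss values, polynomially many directions can remove the floor if and only if $p<2$. We also find the optimal rate of removal at $p=1$.

In the worst case, then, the floor depends on the smallest scale and on how the output is chosen. Adding larger scales to the gradient estimator does not lower its order.

## 2 Related Work

**Smoothing bias.** Floors proportional to $\epsilon^2$ appear in Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017). The bias bound $L\epsilon\sqrt d$ behind the MSZO floor is in Berahas et al. (2022). The closest result under a spectral condition is that of Akiyama (2026), who proves a floor of $78L^2\epsilon^2$ for the two-point method at $p=1$, with a dimension-free rate. We show that this order is unavoidable for anchored methods and that it is not optimal in general.

**Lower bounds for ZO optimization.** Xia & Yuan (2026) and Peng et al. (2026) bound the number of queries needed when query points are unrestricted, in which case there is no floor. Risteski & Li (2016), Jin et al. (2018) and Loginov et al. (2026) obtain floors from adversarial errors in the loss values. We borrow their device of hiding a perturbation where queries are unlikely to land. Our loss values are exact, so the entire obstruction must be built into one smooth function. For $p=\infty$ we use the extension theorem of Wells (1973), in the form given by Azagra et al. (2018).

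**Tools for the upper bounds.** The linear dependence on $d$ of the second moment of central differences is due to Shamir (2017), and we derive it by the Poincaré argument in the MSZO appendix. Exponential weighting of samples is familiar from simulated annealing and sampling-based optimization (Yi et al., 2026). Our auxiliary dimension-reduction lemmas combine truncation of the gradient covariance (Constantine et al., 2014; De et al., 2021) with tensor contractions in the style of Nualart & Peccati (2005) and De & Servedio (2014). Reweighting Gaussian samples to simulate nearby centers appears in Carmon et al. (2023).

## 3 Analysis on the Smallest Perturbation Scale

### 3.1 Preliminary of Gaussian Probes

Let $f:\mathbb R^d\to\mathbb R$ be the loss and fix $\epsilon>0$. In one *probe*, an algorithm names a center $\theta$, receives a fresh $z\sim\mathcal N(0,I)$, and may evaluate
$$f(\theta+sz)\quad\text{for any number of scalars } s \text{ with } |s|\ge\epsilon. \tag{1}$$
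After at most $N$ probes it returns an arbitrary point $\hat\theta$.

The algorithm may be randomized and adaptive, and its computation is unrestricted. It knows a starting point $\theta_0$, the value $f(\theta_0)$, and the constants $p,L,\Delta$ of Assumption 1 below. Values are exact unless stated otherwise. We write
$$\Gamma=\Delta/(L\epsilon^2),\qquad f_\epsilon(\theta)=\mathbb Ef(\theta+\epsilon z).$$

One MSZO step is one probe. Methods that evaluate the center itself or use other direction laws are outside the model.

Formally, an algorithm is *anchored* if it returns $\theta_0$ on every admissible loss $\frac\mu2\|\theta-\theta_0\|^2$ with $\mu>0$. All central differences at $\theta_0$ vanish on such a loss. Hence a method is anchored whenever its steps are linear in past central differences and it returns an iterate or an average of iterates.

### 3.2 The Blind Region of a Probe

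Although an algorithm chooses its centers freely, it cannot aim its evaluations at a small region.

**Lemma 1** (Blind Region). *Let $P$ be an orthogonal projection of rank $m\ge2$, let $0<\zeta<1$, and put $R=(1-\zeta)\epsilon\sqrt{m-1}$. For any algorithm, with probability at least $1-Ne^{-(m-1)\zeta^2/4}$, every point $x$ available in its $N$ probes satisfies $\|Px\|\ge R$.*

*Proof.* Condition on the past. The norm of $P(\theta+sz)$ is at least $\epsilon$ times the norm of the component of $Pz$ orthogonal to $P\theta$. The square of the latter is chi-squared with at least $n=m-1$ degrees of freedom. Apply $\Pr[\chi_n^2\le(1-\zeta)n]\le e^{-n\zeta^2/4}$ (Laurent & Massart, 2000) and a union bound. □

Larger scales do not shrink this region. An anchored method can be made to return its middle, where the gradient is least constrained by the observations. This suggests returning a point closer to where the loss has been observed.

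## 4 The Proposed Methods

**Method A: perturbed output.** Run $N$ steps of
$$\theta_{t+1}=\theta_t-\eta\,\frac{f(\theta_t+\epsilon z_t)-f(\theta_t-\epsilon z_t)}{2\epsilon}\,z_t,\qquad \eta=\frac1{2L(d+2)\sqrt N}.$$
Choose $t$ uniformly from $\{0,\dots,N-1\}$ and return $\theta_t+\xi\epsilon z$ with a fresh Gaussian $z$. The multiplier $\xi$ is $0$, $1$, or an independent uniform variable on $[0,1]$. The choice $\xi=0$ is MSZO with $\beta_0=0$.

**Method B: search with random scales.** Fix $k>0$, put $\alpha=1/(1+k\Gamma)$, and start at $\theta=\theta_0$. Repeat the following at most $N$ times.

1. Draw $s$ so that $s-1$ is exponential with mean one, and evaluate $f$ at $x=\theta+\sqrt s\,\epsilon z$.
2. Put $v=1+k\,(f(x)-f(\theta))/(L\epsilon^2)$.
3. If $v\le0$, replace $\theta$ by $x$. Otherwise, with probability $\alpha e^{-v}$, stop and return $x$.

If the loop ends without stopping, return $\theta$.

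**Method C: search over pinned Gaussians.** We use units in which $L=\epsilon=1$. A *state* $(a,W)$ consists of a point and a subspace. It represents the random point $a+P_{W^\perp}z$, whose coordinates in $W$ are pinned. Its cost is
$$\Phi(a,W)=\mathbb Ef(a+P_{W^\perp}z)+\lambda\dim W. \tag{2}$$
The method estimates the costs of nearby states by reweighting probes centered at $a$. It moves while it finds a noticeably cheaper state, and then returns a sample from its last state. Appendix B.3 specifies the parameters.

## 5 Error-Floor Analysis

We state the lower bounds first and then the guarantees of the three methods. The Schatten norm $\|\cdot\|_p$ is the $\ell_p$-norm of the singular values.

**Assumption 1** (Schatten Smoothness). The gradient of $f$ is Lipschitz, $\|\nabla^2f\|_p\le L$ almost everywhere, and $f(\theta_0)-\inf f\le\Delta$.

Every such loss is $L$-smooth. Let $\mathcal E_p$ be the infimum, over algorithms with $N$ probes, of the supremum of $\mathbb E\|\nabla f(\hat\theta)\|^2/(L^2\epsilon^2)$ over all $(f,\theta_0)$ satisfying Assumption 1. Define $\mathcal E_p^{\rm anc}$ in the same way for anchored algorithms.

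**Theorem 1** (Lower Bounds). *Fix $p\in[1,\infty]$ and suppose $\Gamma\ge6d$. There is an absolute constant $c>0$ for which the following hold. In (a) and (b), $d\to\infty$ and $\log N=o(d)$.*

*(a) $\mathcal E_p^{\rm anc}\ge c\,d^{1-1/p}$ for $p<\infty$, and $\mathcal E_\infty^{\rm anc}\ge(1-o(1))\,d$.*

*(b) $\mathcal E_p\ge(1-o(1))\,d^{1-2/p}$ for $2\le p<\infty$, and $\mathcal E_\infty\ge(1-o(1))\,d/(e-1)^2$.*

*(c) $\mathcal E_p\ge c\,(\log 2N)^{1-2/p}$ for $p<2$, whenever $d\ge64\log(2N)+2$.*

Method A also tolerates the mini-batch noise considered for MSZO.

**Assumption 2** (Mini-Batch Noise). Each probe evaluates a fresh $C^1$ loss $f(\cdot;\mathcal B)$ in place of $f$. At every point, its gradient is unbiased for $\nabla f$ and has variance at most $\sigma^2$.

**Theorem 2** (Perturbed Output). *Under Assumptions 1 and 2, Method A satisfies*
$$\big(\mathbb E\|\nabla f(\hat\theta)\|^2\big)^{1/2}\le L\epsilon\sqrt B+r_N,\qquad r_N^2=\frac{4L(d+2)(\Delta+Ld\epsilon^2/2)+L^2d\epsilon^2+\sigma^2}{\sqrt N},$$
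*where*
$$B=\begin{cases}\min\{d,\,2d^{1-1/p}\},&\xi=0,\\ \max\{1,\,d^{1-2/p}\},&\xi=1,\\ 4d/\pi^2,&\xi\text{ uniform on }[0,1].\end{cases}$$

**Theorem 3** (Trace Norm). *Under Assumption 1 with $p=1$ and exact values, Method B satisfies*
$$\frac{\mathbb E\|\nabla f(\hat\theta)\|^2}{L^2\epsilon^2}\le\frac{2(k+2)}{k^2}+\frac{4\Gamma(1+k\Gamma)e^{k+1}}N.$$
*For $N\ge\max\{3,\Gamma^5\}$ and $k=\frac12\log N$, the right side is $O(1/\log N)$.*

**Theorem 4** (Removing the Floor). *Let $1\le p<2$ and $0<\delta\le1$. Under Assumption 1 with exact values, Method C achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\delta L^2\epsilon^2$ with at most $C(p,\delta)(d+\Gamma)^{c_0}$ probes, where $c_0$ is an absolute constant.*

**Remark 1.** *Method C searches a finite net exhaustively, so only its number of probes is polynomial. Methods A and B use $O(d)$ arithmetic operations per probe.*

**Corollary 1.** *Fix $p$ and let $d\to\infty$ with $6d\le\Gamma\le d^{O(1)}$ and $\Gamma^5\le N\le e^{o(d)}$. Then $\mathcal E_p^{\rm anc}$ and $\mathcal E_p$ are as in Table 1. In particular, $p<2$ if and only if for every $\delta>0$ some budget polynomial in $d$ gives $\mathcal E_p\le\delta$ for all large $d$.*

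The corollary follows from the four theorems, because $r_N=o(L\epsilon)$ in this regime and Method A with $\xi=0$ is anchored. Appendices A and B prove the theorems.

## 6 Conclusion

In the regime of Corollary 1, no schedule or mixture of central differences improves the floor $L^2d\epsilon^2$ for $L$-smooth losses, and no use of Gaussian probes improves it by a factor of three. Under a Schatten bound, the choice of output can gain a power of $d$, and the floor can be removed exactly when $p<2$.

Two quantities remain undetermined: the optimal constant at $p=\infty$, which lies between $0.338$ and $0.406$, and the optimal dependence on $N$ for $1<p<2$. Our results concern worst-case gradient norms and do not contradict the accuracy gains reported for MSZO.

## A THE PROOF OF THE LOWER BOUNDS

### A.1 Proof of Theorem 1 for $p<\infty$

**Construction.** Fix $0<\zeta\le1/4$ and $2\le m\le d$. Let $P$ project onto the first $m$ coordinates, and let $R$ be as in Lemma 1. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
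$$K(x)=\chi\Big(\frac{\|Px\|-(1-\zeta)R}{\zeta R}\Big),\qquad \omega=\frac{m^{1/(2p)}}{\zeta R}.$$

Wherever $\nabla K\neq0$ we have $\|Px\|\ge\zeta R$. Thus $\nabla^2K$ has at most $m$ nonzero eigenvalues, each of size $O((\zeta R)^{-2})$, which gives $\|\nabla^2K\|_p=O(\omega^2)$. Also $\|\nabla K\|=O(\omega)$. By the product rule there is an absolute $C_0\ge1$ such that, for every phase $\psi$,
$$\big\|\nabla^2[\sin(\omega x_1+\psi)K(x)]\big\|_p\le\omega^2+2\omega\|\nabla K\|+\|\nabla^2K\|_p\le C_0\omega^2.$$
Define
$$f_\psi(x)=\tfrac\mu2\|Px\|^2+A\sin(\omega x_1+\psi)K(x),\qquad \mu=(1-\zeta)Lm^{-1/p},\quad A=\frac{\zeta L}{C_0\omega^2}.$$
Then $\|\nabla^2f_\psi\|_p\le L$ and $A\omega=\zeta^2LRm^{-1/(2p)}/C_0$. From either $\theta_0=0$ or $\theta_0=Re_1$, the initial gap is at most $\mu R^2/2+2A\le LR^2\le\Delta$.

Call the run on the quadratic $\frac\mu2\|Px\|^2$ the *reference run*, and let $\mathcal G$ be the event of Lemma 1 for that run. If the two initial values agree, then on $\mathcal G$ the run on $f_\psi$ with the same randomness is identical to it.

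**Part (a).** Take $m=d$, $\zeta=1/4$, $\psi=0$ and $\theta_0=0$. Both initial values are zero and $\Pr[\mathcal G]\to1$. On $\mathcal G$ an anchored algorithm returns $0$, where $\|\nabla f_0(0)\|^2=A^2\omega^2\ge cL^2\epsilon^2d^{1-1/p}$.

**Parts (b) and (c).** Take $\theta_0=Re_1$, where $K$ vanishes, and draw $\psi$ uniformly from $[0,2\pi]$. At each $x$ the gradient of the oscillating term has mean zero. Its mean square is $A^2\omega^2/2$ when $\|Px\|\le(1-\zeta)R$. At all other points the gradient of the quadratic has norm at least $\mu(1-\zeta)R$. Hence, for every $x$,
$$\mathbb E_\psi\|\nabla f_\psi(x)\|^2\ge L^2R^2\min\Big\{(1-\zeta)^4m^{-2/p},\ \frac{\zeta^4m^{-1/p}}{2C_0^2}\Big\}. \tag{3}$$
The reference run is independent of $\psi$. So for some $\psi$, the algorithm's error on $f_\psi$ is at least $\Pr[\mathcal G]$ times the right side of (3).

For (b), take $m=d$. For fixed $\zeta$ and large $d$ the first term is the minimum, so $\mathcal E_p\ge(1-o(1))(1-\zeta)^6d^{1-2/p}$. Now let $\zeta\to0$.

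For (c), take $\zeta=1/4$ and $m=\lceil64\log2N\rceil+1$. Then $\Pr[\mathcal G]\ge1/2$, and the right side of (3) is at least $cL^2\epsilon^2m^{1-2/p}$. □

### A.2 Proof of Theorem 1 for $p=\infty$

We use Proposition 3.2 and Theorem 3.4 of Azagra et al. (2018). Values $F(x)$ and vectors $g(x)$ given on a set $E\subseteq\mathbb R^d$ extend to a $1$-smooth function and its gradient if and only if, for all $x,x'\in E$,
$$F(x')\le F(x)+\tfrac12\langle g(x)+g(x'),x'-x\rangle+\tfrac14\|x-x'\|^2-\tfrac14\|g(x)-g(x')\|^2. \tag{4}$$
One extension is $\operatorname{conv}(H+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$, where conv is the convex envelope and
$$H(w)=\inf_{x\in E}\big\{F(x)+\langle g(x),w-x\rangle+\tfrac12\|w-x\|^2\big\}.$$
This extension is bounded below by $\inf H=\inf_E(F-\frac12\|g\|^2)$, because $\inf H+\frac12\|\cdot\|^2$ is a convex minorant of $H+\frac12\|\cdot\|^2$.

For $2\le n<d$, let $Y=\{y\in\mathbb R^n:\sum_jy_j=0\}$ with the norm $\|y\|^2=\frac1n\sum_jy_j^2$. Identify $\mathbb R^d$ isometrically with $\mathbb R^{d-n+1}\times Y$ and write $x=(u,y)$.

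**Lemma 2.** *Let $0<\mu\le1$. Let $\gamma_1,\dots,\gamma_n:\mathbb R\to\mathbb R$ be $1$-Lipschitz, with $\gamma_j(t)=\mu t$ for $t\ge1$ and $\sum_j\gamma_j(0)=0$. Let $\phi_j$ be the antiderivative of $\gamma_j$ with $\phi_j(1)=\mu/2$. There is a $1$-smooth $F$ on $\mathbb R^d$ such that:*

*(i) $F(x)=\frac\mu2\|x\|^2$ and $\nabla F(x)=\mu x$ whenever $\|u\|+y_j\ge1$ for all $j$;*

*(ii) $\|\nabla F(u,0)\|^2=\frac1n\sum_j\gamma_j(\|u\|)^2$ for all $u$;*

*(iii) $F(0)=\frac1n\sum_j\phi_j(0)$ and $F(0)-\inf F\le6$.*

*Proof.* Put $G(r,y)=\frac1n\sum_j\phi_j(r+y_j)$. The map $(r,y)\mapsto(r+y_j)_j$ is an isometry onto $\mathbb R^n$ with the normalized norm. Therefore $G$ is $1$-smooth and $\|\nabla G\|^2=\frac1n\sum_j\gamma_j(r+y_j)^2$.

Let $E$ be the union of $\{y=0\}$ and the region in (i). At a point $(r\nu,y)\in E$ with $r\ge0$ and $\|\nu\|=1$, prescribe the value $G(r,y)$ and the gradient $(\alpha\nu,\nabla_yG)$, where $\alpha=\partial_rG(r,y)$.

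We have $|\alpha|\le r$ on $E$. In the region of (i), $\alpha=\mu r$. On $\{y=0\}$, $\alpha$ is $1$-Lipschitz in $r$ and vanishes at $r=0$. In particular, the prescription is well defined at $r=0$.

For two points of $E$, inequality (4) depends on $\nu,\nu'$ only through the term
$$-\tfrac12(r-\alpha)(r'+\alpha')\langle\nu,\nu'\rangle$$
on its right side. This term is smallest when $\nu=\nu'$. In that case (4) holds because $G$ is $1$-smooth. So the extension exists, and it satisfies (i) and (ii).

In the region of (i), $F-\frac12\|g\|^2\ge0$. On the rest of $E$ we have $y=0$ and $0\le r\le1$, where $|\gamma_j|\le2$ and $|\phi_j|\le2$. Thus $\inf F\ge-4$ and $F(0)\le2$. □

**Hiding the construction.** Fix $n$ and $0<\zeta<1$, and put
$$\kappa=\frac\zeta{4\sqrt n},\qquad R=\frac{1-\zeta}{1+\zeta}\,\epsilon\sqrt{d-1},\qquad f_O(\theta)=LR^2F(O\theta/R),$$
where $O$ is a uniformly random orthogonal matrix. With $\theta_0=0$, each $f_O$ satisfies Assumption 1.

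In the reference run, announce the initial value $LR^2F(0)$ and answer all probes using $\frac{\mu L}2\|\theta\|^2$. This run is independent of $O$. With probability $1-o(1)$, both of the following hold.

- Every point available in a probe has norm at least $(1+\zeta)R$. This is Lemma 1 with $P=I$.
- Every $w$ in one of the planes $\operatorname{span}(\theta,z)$ of the probes, and also $w=\hat\theta$, satisfies $\|(Ow)_Y\|\le\kappa\|w\|$. For one plane, concentration on the sphere bounds the failure probability by $Ce^{-c'd}$, with $C,c'$ depending only on $n,\kappa$. There are only $e^{o(d)}$ planes.

If $\|x\|\ge1+\zeta$ and $\|y\|\le\kappa\|x\|$, then
$$\|u\|+y_j\ge\|x\|(1-\kappa-\sqrt n\,\kappa)\ge(1+\zeta)(1-\zeta/2)\ge1. \tag{5}$$
By Lemma 2(i), the run on $f_O$ therefore coincides with the reference run on this event.

**Part (a).** Take $n=2$ and $\gamma_{1,2}(t)=\mu t\pm(1-\mu)(1-t)_+$. Then $F(0)=0$, so the reference run is a run on the quadratic itself, and an anchored algorithm returns $0$. There $\|\nabla f_O(0)\|=(1-\mu)LR$. Let $d\to\infty$ and then $\mu,\zeta\to0$.

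**Part (b).** We choose profiles whose mean square is constant across the blind region. Put $a=1/(e-1)$ and $b=1+a=ea$. Let $S$ have an atom of mass $1/2$ at $a$ and density $1/(2s)$ on $[a,b]$. Its mean is $b/2$. Define the $1$-Lipschitz function
$$\gamma_S(t)=\begin{cases}2\min\{S,b-t\}-(b-t),&t\le1,\\ at,&t\ge1.\end{cases}$$
Then $\mathbb E\gamma_S(0)=0$. For $t\in[0,1]$ and $\rho=b-t$,
$$\mathbb E\gamma_S(t)^2=\rho^2-4\,\mathbb E[S(\rho-S)_+]=\rho^2-2a(\rho-a)-(\rho-a)^2=a^2. \tag{6}$$

The quantile function of $S$ is Lipschitz with constant $2b<4$. Split its domain into $n$ equal intervals, and let $\gamma_j$ be the average of $\gamma_S$ over the $j$th interval. On that interval $|\gamma_j-\gamma_S|\le8/n$. Lemma 2 applies with $\mu=a$, and (6) gives $\|\nabla F(u,0)\|\ge a-8/n$ for all $u$.

On the event above, consider $x=O\hat\theta/R$. If $\|x\|\ge1+\zeta$, then (5) gives $\|\nabla F(x)\|=a\|x\|\ge a$. Otherwise $\|y\|\le2\kappa$, so $\|\nabla F(x)\|\ge a-8/n-2\kappa$. Multiply by $LR$, square, and average over $O$. Letting $d\to\infty$, and then $n\to\infty$ and $\zeta\to0$, proves the claim. □

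## B THE PROOF OF THE UPPER BOUNDS

### B.1 Proof of Theorem 2

**Descent on the smoothed loss.** Let $q(z)=[f(\theta+\epsilon z;\mathcal B)-f(\theta-\epsilon z;\mathcal B)]/(2\epsilon)$. Gaussian integration by parts gives $\mathbb E[qz]=\nabla f_\epsilon(\theta)$. With $V=L^2d\epsilon^2+\sigma^2$, Jensen's inequality gives
$$\mathbb E\|\nabla q\|^2\le\mathbb E\|\nabla f(\theta+\epsilon z;\mathcal B)\|^2\le\|\nabla f_\epsilon(\theta)\|^2+V.$$
Since $q$ is odd, the Gaussian Poincaré inequality gives $\mathbb Eq^2\le\mathbb E\|\nabla q\|^2$. Integrating by parts again, after truncating $q$ if necessary,
$$\mathbb E[q^2\|z\|^2]=d\,\mathbb Eq^2+2\,\mathbb E[q\langle z,\nabla q\rangle]\le(d+2)\,\mathbb E\|\nabla q\|^2+\tfrac12\mathbb E[q^2\|z\|^2].$$
Thus $\mathbb E\|qz\|^2\le2(d+2)(\|\nabla f_\epsilon(\theta)\|^2+V)$.

The function $f_\epsilon$ is $L$-smooth and $L\eta(d+2)=1/(2\sqrt N)$, so
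$$\mathbb Ef_\epsilon(\theta_{t+1})\le\mathbb Ef_\epsilon(\theta_t)-\frac\eta2\,\mathbb E\|\nabla f_\epsilon(\theta_t)\|^2+\frac{\eta V}{2\sqrt N}.$$
Sum over $t$ and use $f_\epsilon(\theta_0)-\inf f\le\Delta+Ld\epsilon^2/2$. The randomly selected iterate satisfies $\mathbb E\|\nabla f_\epsilon(\theta_t)\|^2\le r_N^2$.

By the triangle inequality, it remains to show that for every $\theta$,
$$\mathbb E\|\nabla f(\theta+\xi\epsilon z)-\nabla f_\epsilon(\theta)\|^2\le BL^2\epsilon^2. \tag{7}$$

**The case $\xi=0$.** The bound $B=d$ follows from $L$-smoothness. For the other bound, let $h=f_\epsilon-f$. Since $|\operatorname{tr}\nabla^2f|\le Ld^{1-1/p}$, the heat equation gives $|h|\le A:=L\epsilon^2d^{1-1/p}/2$. The function $h$ is $2L$-smooth. Comparing its values at $\theta\pm\nabla h(\theta)/(2L)$ yields $\|\nabla h(\theta)\|^2/(2L)\le2A$, which is (7).

**The case $\xi=1$.** By the Poincaré inequality, the left side of (7) is at most $\epsilon^2\,\mathbb E\|\nabla^2f(\theta+\epsilon z)\|_2^2\le L^2\epsilon^2\max\{1,d^{1-2/p}\}$.

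**The case of uniform $\xi$.** Regard $\gamma(t)=\nabla f(\theta+t\epsilon z)-\nabla f_\epsilon(\theta)$ as a curve in Gaussian $L^2$. Its speed is at most $L\epsilon\sqrt d$. Split it orthogonally into its mean and its centered part. The mean vanishes at $t=1$, and the centered part vanishes at $t=0$.

Wirtinger's inequality states that $\int_0^1\|h\|^2\le\frac4{\pi^2}\int_0^1\|h'\|^2$ for any Lipschitz curve $h$ vanishing at one endpoint. Applying it to both parts and adding gives $\int_0^1\|\gamma\|^2\le4L^2\epsilon^2d/\pi^2$. □

### B.2 Proof of Theorem 3

Rescale so that $L=\epsilon=1$. Let $w(v)=e^{-v}$ for $v>0$ and $w(v)=1-v$ for $v\le0$. This function is convex and decreasing, its derivative is Lipschitz, and $|w'|\le w$.

**One probe.** Fix the center $\theta$ and let $U(s)=\mathbb E[w(v)\mid s]$. The heat equation and $\operatorname{tr}\nabla^2f\le1$ give
$$2U'(s)=\mathbb E\big[k^2w''(v)\|\nabla f(x)\|^2+kw'(v)\operatorname{tr}\nabla^2f(x)\,\big|\,s\big]\ge k^2\,\mathbb E\big[e^{-v}\mathbf 1_{v>0}\|\nabla f(x)\|^2\,\big|\,s\big]-kU(s).$$
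Since $s$ has density $e^{1-s}$ on $[1,\infty)$, integration by parts gives $\mathbb EU'(s)=\mathbb EU(s)-U(1)\le\mathbb EU(s)$. Hence
$$\mathbb E\big[e^{-v}\mathbf 1_{v>0}\|\nabla f(x)\|^2\big]\le\frac{k+2}{k^2}\,\mathbb Ew(v). \tag{8}$$
Also $\mathbb Ef(x)-f(\theta)\le\mathbb Es/2=1$, so Jensen's inequality gives
$$\mathbb Ew(v)\ge e^{-k-1}. \tag{9}$$

**The whole run.** Let $T\le N$ be the number of probes used. For a probe with $v\le0$, the quantity $w(v)$ is $k$ times the resulting decrease of $f$. These terms therefore sum to at most $k\Gamma$. For a probe with $v>0$, the probability of stopping is $\alpha w(v)$, so these terms have expected sum at most $1/\alpha$. Consequently
$$\mathbb E\sum_{t\le T}w(v_t)\le2/\alpha. \tag{10}$$

The event $\{t\le T\}$ is determined before probe $t$, so (8) and (9) can be summed over the run. By (8) and (10), runs that stop contribute at most $2(k+2)/k^2$ to the error. By (9) and (10), $\mathbb ET\le2e^{k+1}/\alpha$. The probability of never stopping is thus at most $2e^{k+1}/(\alpha N)$. In that case the output satisfies $\|\nabla f(\theta)\|^2\le2(f(\theta)-\inf f)\le2\Gamma$. Adding the two contributions proves the theorem. □

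### B.3 Proof of Theorem 4

Normalize $L=\epsilon=1$, $\theta_0=0$ and $f(0)=0$. Almost-everywhere Schatten bounds pass to restrictions to affine subspaces, by mollification and convexity of the norm. We first prove two auxiliary lemmas.

**Lemma 3.** *For $1\le p<2$ and $\delta>0$ there is $m(p,\delta)$ with the following property. For every Lipschitz map $u$ between Euclidean spaces with $\|\nabla u\|_p\le1$ almost everywhere, some orthogonal projection $\Pi$ of rank at most $m(p,\delta)$ satisfies $\mathbb E\|(I-\Pi)u(z)\|^2\le\delta$.*

*Proof.* Increasing $p$ weakens the hypothesis, so assume $p\ge4/3$. The dual exponent then satisfies $1/p'=(1-\kappa)/2+\kappa/4$ for some $\kappa\in(0,1]$.

It suffices to find $\delta'=\delta'(p,\delta)>0$ such that, whenever $\mathbb Eu=0$ and $\mathbb E\|u\|^2>\delta$, the covariance of $u$ has an eigenvalue of at least $\delta'$. To see this, take a general $u$ and let $\Pi$ project onto the span of $\mathbb Eu$ and the covariance eigenvectors with eigenvalues at least $\delta'$. The covariance has trace at most one by the Poincaré inequality, so $\Pi$ has rank at most $1+1/\delta'$. The claim applied to $(I-\Pi)u$ then proves the lemma.

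*A large Hermite coefficient.* Write $u=\sum_{q\ge1}u_q$ for the Hermite expansion. Since $\sum_qq\,\mathbb E\|u_q\|^2=\mathbb E\|\nabla u\|_2^2\le1$, some $q\le2/\delta$ has $\mathbb E\|u_q\|^2\ge\delta^2/4$.

Let $T$ be the $q$th derivative of $x\mapsto\mathbb Eu(x+z)$ at zero. It has an output slot, numbered $0$, and is symmetric in its input slots $1,\dots,q$. Its Frobenius norm satisfies $\|T\|_F^2=q!\,\mathbb E\|u_q\|^2$.

For $0\le j\le q$, let $c_j$ be the largest Frobenius norm obtained by contracting $q-j$ input slots of $T$ with a tensor of unit Frobenius norm. Then
$$c_q\ge\delta/2,\qquad c_0^2=q!\max_{\|w\|=1}\mathbb E\langle u_q,w\rangle^2.$$
We must therefore bound $c_0$ from below.

*Contracting further slots.* Fix $j\ge1$. Let a unit tensor $B$ attain $c_j$, and let $S$ be the resulting contraction, with slots $0,\dots,j$. For independent standard Gaussians $y_1,\dots,y_q$, put
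$$M=S(\cdot,\cdot,y_2,\dots,y_j),\qquad b=B(y_{j+1},\dots,y_q),\qquad z=(y_1+\dots+y_q)/\sqrt q.$$
Integration by parts in $y_2,\dots,y_q$ gives $\mathbb E[b\,\langle\nabla u(z),M\rangle]=q^{-(q-1)/2}c_j^2$. The scalar $b$ is independent of $M$, with $\mathbb Eb^2=1$, and $\mathbb E\|M\|_2^2=c_j^2$. Schatten duality and Hölder's inequality yield
$$q^{-(q-1)/2}c_j^2\le\mathbb E\|M\|_{p'}\le c_j^{1-\kappa}\big(\mathbb E\|M\|_4^4\big)^{\kappa/4}. \tag{11}$$

Expand $\|M\|_4^4=\sum M_{rs}M_{r's}M_{r's'}M_{rs'}$. Wick's formula writes its expectation as $3^{j-1}$ complete contractions of four copies of $S$. In one such term, let $J$ be the set of slots paired between the first two copies, and hence also between the last two. This set contains slot $1$ and omits slot $0$. Let $S_J$ be the matrix whose columns are indexed by the slots in $J$ and whose rows are indexed by the other slots.

Summing over $J$ first expresses the term as the inner product of $S_JS_J^\top$ with a rearrangement of its own entries. The term is therefore at most $\|S_JS_J^\top\|_F^2\le\|S_J\|_{\rm op}^2\,c_j^2$. Contracting $S$ with a unit tensor $A$ on the slots $J$ amounts to contracting $T$ with $A\otimes B$, so $\|S_J\|_{\rm op}\le c_{j-|J|}$.

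Substituting into (11) gives
$$\max_{i<j}c_i\ge c_j^{1+2/\kappa}/C(p,q).$$
Starting from $j=q$, at most $q$ applications of this inequality reach index zero. Since $q\le2/\delta$, this bounds $c_0^2/q!$ below by a positive function of $p$ and $\delta$. □

**Lemma 4.** *For $1\le p<2$ and $\tau>0$ there is $m'(p,\tau)\ge1$ with the following property. Let $\|\nabla^2f\|_p\le1$ and $X=a+z$, where $z$ is standard Gaussian on a subspace $W^\perp$. Some orthogonal projection $P$ within $W^\perp$, of rank at most $m'(p,\tau)$, satisfies*
$$\mathbb E\big\|\nabla f(X)-\mathbb E[\nabla f(X)\mid Pz]\big\|^2\le\tau.$$

*Proof.* Lemma 3 gives orthonormal vectors $w_1,\dots,w_l$, with $1\le l\le m(p,\tau/2)$, whose span contains $\nabla f(X)$ up to mean square error $\tau/2$. Put $h=\sqrt{\tau/(2l)}$ and
$$b_i(z)=\frac{f(X+hw_i)-f(X)}h.$$
Smoothness gives $|b_i-\langle\nabla f(X),w_i\rangle|\le h/2$.

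The Jacobian of $\frac h2\nabla b_i$ has Schatten $p$-norm at most one. Lemma 3 gives a projection $P_i$ of rank at most $m(p,h^4/16)$ with $\mathbb E\|(I-P_i)\nabla b_i\|^2\le h^2/4$. Let $P$ project onto the sum of their ranges. The Poincaré inequality, applied conditionally on $Pz$, gives $\mathbb E(b_i-\mathbb E[b_i\mid Pz])^2\le h^2/4$.

Each $\langle\nabla f(X),w_i\rangle$ is thus within $h$ in $L^2$ of a function of $Pz$. The total mean square error is at most $\tau/2+lh^2=\tau$. □

**Parameters.** Put
$$\tau=\delta/18,\qquad m=m'(p,\tau),\qquad\lambda=\tau/m,\qquad J_0=(2\lambda)^{-p}.$$
A radius $D\ge1$, depending only on $m$ and $\tau$, is fixed below. The *neighbors* of a state $(a,W)$ are the states $(a',W')$ with $\|a'-a\|\le D$ and $\dim W'\le J_0$. A state is *stable* if no neighbor lowers the cost (2) by more than $6\tau$.

**Large pinned subspaces are never needed.** Let $j=\dim W'$. Restoring the Gaussian noise in $W'$ changes the expected loss by
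$$\frac12\int_0^1\mathbb E\operatorname{tr}\big[P_{W'}\nabla^2f(a'+P_{W'^\perp}z+\sqrt t\,P_{W'}z)\big]\,dt\le\frac12j^{1-1/p}.$$
For $j\ge J_0$ this is at most $\lambda j$, so $\Phi(a',\{0\})\le\Phi(a',W')$. A stable state therefore cannot be improved by more than $6\tau$ using any subspace $W'$ and any center within distance $D$.

**A stable state has a small gradient.** Let $(a,W)$ be stable and $X=a+P_{W^\perp}z$. We have $\|\mathbb E\nabla f(X)\|\le1$, since otherwise a unit step would lower $\Phi$ by at least $1/2>6\tau$.

Take $P$ from Lemma 4, and put $y=Pz$, $\phi(y)=\mathbb E[f(X)\mid y]$ and $g(y)=\mathbb E[\nabla f(X)\mid y]$. By smoothness, the state $(a+y-g(y),\,W\oplus\operatorname{range}P)$ has cost at most
$$\phi(y)-\tfrac12\|g(y)\|^2+\lambda\dim W+\tau.$$
Stability therefore gives
$$\Psi(y):=\tfrac12\|g(y)\|^2-\phi(y)+\mathbb E\phi\le7\tau\qquad\text{whenever }\|y-g(y)\|\le D.$$

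The map $g$ is $1$-Lipschitz with $\|\mathbb Eg\|\le1$, so $\|g(y)\|\le1+\sqrt m+\|y\|$. Since $\nabla\phi=Pg$, it follows that $|\Psi(y)|\le C(m+\|y\|^2)$ for an absolute $C$. The Gaussian $y$ has dimension at most $m$. We can thus fix $D=D(m,\tau)$ so that the event $\|y-g(y)\|>D$ contributes at most $\tau$ to $\mathbb E\Psi$. Then $\frac12\mathbb E\|g\|^2=\mathbb E\Psi\le8\tau$, and Lemma 4 gives
$$\mathbb E\|\nabla f(X)\|^2\le17\tau. \tag{12}$$

**Finding a stable state with probes.** Start at $(0,\{0\})$ and allow $K=\lceil(\Gamma+d/2)/\tau\rceil+1$ rounds, each moving to a neighbor or stopping. Call a quantity *moderate* if it is at most $C(p,\delta)(d+\Gamma)^{O(1)}$ with an absolute exponent.

All centers considered have norm at most $KD$, and $\|\nabla f(x)\|\le\sqrt{2\Gamma}+\|x\|$. For each fixed $\dim W'$, the cost thus has a moderate Lipschitz constant in $(a',P_{W'})$. So the neighbors have a finite net, of moderate log-cardinality, that approximates every cost within $\tau$. Include the current state in this net.

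For a state $(a',W')$ in the net, replace its law by $\mathcal N(a',P_{W'^\perp}+sP_{W'})$ with $s=\tau/J_0\le1$. This changes the expected loss by at most $\tau/2$. At the point $a+z$, the density of the new law relative to $\mathcal N(a,I)$ is at most
$$s^{-J_0/2}e^{\langle a'-a,z\rangle},$$
which has fourth moment at most $s^{-2J_0}e^{8D^2}$. Multiplying the probe value $f(a+z)$ by this density therefore gives an unbiased estimate of the modified expected loss, with moderate variance.

By the median of means and a union bound, a moderate number of probes estimates all costs in the net within $\tau$. The failure probability can be made smaller than the reciprocal of any prescribed moderate quantity.

Move to the state with the smallest estimate if that estimate is at least $3\tau$ below the estimate for the current state. Otherwise stop. On stopping, or after $K$ rounds, return $a+P_{W^\perp}z$ with a fresh $z$.

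Suppose all estimates are accurate. Each move lowers $\Phi$ by at least $\tau$. Since $\Phi$ starts at no more than $d/2$ and never falls below $-\Gamma$, the method stops within $K$ rounds. At that point no state in the net is cheaper by more than $5\tau$, so the current state is stable and (12) applies.

In every run, $\|\nabla f(\hat\theta)\|^2$ has a moderate conditional expectation given the final state. The failure probability can thus be chosen so that inaccurate estimates contribute at most $\tau$ to the error. The total error is at most $18\tau=\delta$, and the total number of probes is moderate. □
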